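\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ow}{\overline{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Strong Star Quasiconvexity under a Growth Bound: Sharp Complexity Exponents in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, up to logarithmic factors, how many evaluations a randomized method needs to locate the minimizer $\ox$ of a strongly star quasiconvex function $h$ with modulus $\gamma$, in each fixed dimension $n\geq 2$, when the only upper bound available is $h(x)-h(\ox)\leq L\|x-\ox\|^{p}$ with $0<p\leq 2$. For large $L/\gamma$ and small accuracy $\eps$, the first-order complexity is $(L\eps^{p-2}/\gamma)^{\theta}$, where
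$$\theta=\max\left\{\frac{2(n-1)}{n-1+2p},\ \frac{3(n-2)}{n-2+3p}\right\}.$$
The lower bound holds for $C^\infty$ functions and for methods that receive exact derivatives of all orders. Hence, for $p<2$, no such method has a linear rate valid over the whole class, whereas logarithmically many evaluations suffice for its differentiable quasiconvex members. With function values alone, the same formula holds with $n+1$ in place of $n$.

\medskip
\noindent{\small \emph{Keywords}: Nonconvex optimization; Star quasiconvexity; Restricted secant inequality; Oracle complexity; Linear convergence}

\medskip
\noindent{\bf AMS subject classifications:} 90C26; 90C56; 90C60
\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R$ be a function with a unique minimizer $\ox$, and consider the problem
\begin{equation}\label{P}
\min_{x\in\R^n} h(x). \tag{P}
\end{equation}
This paper studies how many evaluations of $h$ and of its derivatives are needed to solve \eqref{P} when $h$ is strongly star quasiconvex and no bound on its derivatives is given.

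Khanh and Lara \cite{KL} proposed this class as a purely geometric explanation of linear convergence. It contains the strongly quasiconvex \cite{P}, strongly star-convex \cite{NP} and strongly quasar-convex \cite{HSS} functions. Their convergence theorems are of two kinds. Those for gradient-type methods assume a Lipschitz continuous gradient. The one for the proximal point algorithm (PPA) assumes only lower semicontinuity, but each of its steps is a global nonconvex minimization.

For two of the classes being unified, neither a Lipschitz gradient nor a global subproblem is needed in fixed dimension. An upper bound on the values of $h$ is enough.

Differentiable quasiconvex functions are minimized to accuracy $\eps$ with $O(\log(1/\eps))$ evaluations by the center of gravity method of Levin and Newman \cite{Levin,Newman} (see Proposition \ref{prop:easy}).

Star-convex functions, even discontinuous ones, are minimized by the randomized method of Lee and Valiant \cite{LV}, whose number of function evaluations is polynomial in $n$ and $\log(1/\eps)$.

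This leads to the following question:

\medskip
{\it
\centerline{Does a bound on the values of a strongly star quasiconvex function}
\centerline{guarantee a linear rate for some first-order method?}
\centerline{If it does not, what is the best possible rate?}
}
\medskip

{\bf Our Contribution:} Fix $n\geq2$ and $p\in\,]0,2]$. We assume that $h$ has modulus $\gamma>0$, that $\|\ox\|\leq R$, and that $h(x)-h(\ox)\leq L\|x-\ox\|^p$ within distance $R$ of $\ox$. The goal is a point within distance $\eps$ of $\ox$. Set
\begin{equation}\label{Qtheta}
Q:=\frac{L\eps^{p-2}}{\gamma},\qquad
\theta(m):=\max\left\{\frac{2m}{m+2p},\ \frac{3(m-1)}{m-1+3p}\right\},
\end{equation}
and suppose that $LR^{p-2}/\gamma$ and $R/\eps$ exceed a constant depending on $n$ and $p$. First, we construct $C^\infty$ functions showing that every randomized method needs $\Omega(Q^{\theta(n-1)})$ queries, even if each query returns all derivatives exactly, and $\Omega(Q^{\theta(n)})$ queries if it returns only the value (Theorem \ref{thm:lower}). Second, we give a method that matches both bounds up to a power of $\log(QR/\eps)$, using values and gradients in the first case (Theorem \ref{thm:upper}). Third, we conclude that the answer to the first question is negative for every $p<2$. For $p=2$, the cost is a power of the condition number $L/\gamma$ rather than its logarithm. The first-order exponents $\theta(n-1)$ begin as follows:
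$$
\begin{array}{c|cccccc}
n & 2&3&4&5&6&\to\infty\\ \hline
p=2 & 2/5&2/3&6/7&1&6/5&\to3\\
p=1 & 2/3&1&6/5&3/2&12/7&\to3
\end{array}
$$

For differentiable functions and $p=2$, our assumptions are the restricted secant inequality and upper quadratic growth. This pair appears in \cite[Table 1]{GGGM}, where a rate is given only under convexity. The closest earlier lower bound that we know is \cite[Theorem 2]{GGIM}. It holds under the stronger condition $\|\nabla h(x)\|\leq L\|x-\ox\|$ and shows that deterministic methods need $\Omega(\min\{n,(L/\gamma)^2\})$ queries to halve the distance to $\ox$. Like the bound of \cite{HSS} for smooth quasar-convex functions, it needs a dimension that grows with the number of queries. Our bound already holds in the plane, and for $p=2$ its exponent exceeds $2$ when $n\geq15$.

Several ideas are taken from earlier work. Lee and Valiant \cite[Example 1.5]{LV} defeat deterministic methods on star-convex functions by making the gradients depend on one coordinate. They also observe that values on nearby rays can be unrelated, like noise, and they handle very thin directions by sampling over many scales. We use all three ideas. Our averaging over random homotheties is modeled on the \emph{core} of Bubeck, Eldan and Lee \cite{BEL}, and balancing a blind search against a descent goes back to Aldous \cite{Aldous}.

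\medskip
Section \ref{sec:02} fixes the model and recalls some tools. Section \ref{sec:03} contains the lower bound and Section \ref{sec:04} the matching method. Section \ref{sec:05} draws the consequences for linear convergence, and Section \ref{sec:06} lists open questions.

\section{Preliminaries}\label{sec:02}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball, $\|\cdot\|_1$ for the $L^1$ norm, and $t^-:=\max\{-t,0\}$. Throughout, $n\geq2$ and $p\in\,]0,2]$ are fixed. The letters $c,C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive, depend only on $n$ and $p$, and may change from line to line.

\begin{definition}{\rm(\cite{KL})}
A function $h:\R^n\to\R$ with minimizer $\ox$ is strongly star quasiconvex with modulus $\gamma>0$ if
\begin{equation}\label{ssq}
h(\ox+t(x-\ox))\leq h(x)-t(1-t)\frac{\gamma}{2}\|x-\ox\|^2,\quad\forall\,x\in\R^n,\ \forall\,t\in[0,1].
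\end{equation}
\end{definition}

For differentiable $h$, relation \eqref{ssq} is equivalent to the restricted secant inequality (see \cite[Subsection 3.3]{KL})
\begin{equation}\label{rsi}
\langle\nabla h(x),x-\ox\rangle\geq\frac{\gamma}{2}\|x-\ox\|^2,\quad\forall\,x\in\R^n.
\end{equation}
Integrating \eqref{rsi} along rays gives $h(x)-h(\ox)\geq\frac{\gamma}{4}\|x-\ox\|^2$.

\begin{definition}
$\mathcal S(\gamma,L,R)$ is the class of Borel functions $h:\R^n\to\R$ that are strongly star quasiconvex with modulus $\gamma$ and satisfy $\|\ox\|\leq R$ and
$$h(x)-h(\ox)\leq L\|x-\ox\|^p\quad\text{whenever }\|x-\ox\|\leq R.$$
\end{definition}

A \emph{method with $N$ queries} chooses points $x^1,\dots,x^N\in\R^n$ and an output $\widehat x$ as Borel functions of a random seed and of the previous answers. It may know $\gamma,L,R$ and $\eps$. It is of \emph{zeroth order} if the answer at $x$ is $h(x)$, of \emph{first order} if the answer is $(h(x),\nabla h(x))$, and of \emph{infinite order} if the answer consists of $h(x)$ and all derivatives of $h$ at $x$. It \emph{solves} a class of functions if $\PP(\|\widehat x-\ox\|\leq\eps)\geq2/3$ for every member of the class. Only queries are counted.

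We use two facts about a convex body $K\subset\R^m$. By John's theorem \cite{John}, there are a point $z_K$ and an ellipsoid $\mathcal E$ centered at $0$ with
\begin{equation}\label{john}
z_K+\mathcal E\subseteq K\subseteq z_K+m\mathcal E.
\end{equation}
Hence, if $K$ has (minimal) width at least $\omega$, then all semi-axes of $\mathcal E$ are at least $\omega/(2m)$, and ${\rm vol}\,K\geq c\,\omega^m$ for $m\leq n$. By Gr\"unbaum's theorem \cite{Gr}, a half-space whose boundary passes through the centroid of $K$ contains at most a fraction $1-1/e$ of its volume.

The \emph{center of gravity method} queries the centroid $x$ of $K$ and keeps the points $y\in K$ with $\langle\nabla h(x),y-x\rangle\leq0$. By \eqref{rsi}, it never discards $\ox$, and $\nabla h(x)=0$ only if $x=\ox$. The following standard consequence is our point of comparison.

\begin{proposition}\label{prop:easy}{\bf(Two logarithmic cases)}
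Let $Q\geq2$, $\eps\leq R$, and let $h\in\mathcal S(\gamma,L,R)$ be differentiable. Suppose that $h$ is quasiconvex, or that $p=2$ and $\nabla h$ is $L$-Lipschitz. Then $O(\log(QR/\eps))$ first-order queries find a point within distance $\eps$ of $\ox$.
\end{proposition}

\begin{proof}
Let $\delta:=\eps(4Q)^{-1/p}$, so that $h\leq h(\ox)+\gamma\eps^2/4$ on $\ox+\delta\B$. Run the center of gravity method from $2R\B$. Within $O(\log(QR/\eps))$ steps, either $\ox$ is queried or some query $x$ discards a point $y$ with $\|y-\ox\|\leq\delta/(2Q)$. Then $\langle\nabla h(x),y-x\rangle>0$. In the quasiconvex case, this gives $h(x)<h(y)$. In the Lipschitz case, it gives $\frac\gamma2\|x-\ox\|^2<L\|x-\ox\|\|y-\ox\|$, so $\|x-\ox\|<\delta$. In both cases the best query has value at most $h(\ox)+\gamma\eps^2/4$, and thus lies within $\eps$ of $\ox$.
\end{proof}

We also need a standard comparison of adaptive experiments.

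\begin{lemma}\label{lem:hell}
Let $\PP,\PP'$ be laws of $(\zeta,Y_1,\dots,Y_N)$ under which $\zeta$ has the same law and $Y_l$ has conditional densities $f_l,f_l'$ given the preceding variables. Set $d_l:=1-\int\sqrt{f_lf_l'}$. If $\E'\sum_l d_l\leq\delta$ with $0<\delta<1$, then $\PP(F)\leq\PP'(F)+3\delta^{1/3}$ for every event $F$.
\end{lemma}

\begin{proof}
Put $\lambda:=\delta^{2/3}$. Let $\widetilde\PP$ use $\widetilde f_l:=f_l$ if $d_1+\dots+d_l\leq\lambda$, and $\widetilde f_l:=f_l'$ otherwise. The numbers $\widetilde d_l:=1-\int(\widetilde f_lf_l')^{1/2}$ always have sum at most $\lambda$. The Hellinger affinity of $\widetilde\PP$ and $\PP'$ is the mean of $\prod_l(1-\widetilde d_l)$ under the law with conditional densities $(\widetilde f_lf_l')^{1/2}/(1-\widetilde d_l)$. It is therefore at least $1-\lambda$, and the total variation distance is at most $\sqrt{2\lambda}$. Since $\PP$ and $\widetilde\PP$ agree on $A:=\{\sum_l d_l\leq\lambda\}$, Markov's inequality gives
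$$\PP(F^c)\geq\widetilde\PP(F^c\cap A)\geq\PP'(F^c)-\delta/\lambda-\sqrt{2\lambda},$$
and the claim follows.
\end{proof}

\section{A Lower Bound for Methods of Any Order}\label{sec:03}

\subsection{Motivation}

Relation \eqref{ssq} compares only points on the same ray from $\ox$. We may therefore add to $h$, away from $\ox$, a random function of the direction. Distinct queries typically lie on distinct rays, so exact values behave like noisy ones. We use noise of size $k$, and the growth bound forces us to switch it off in a ball of radius $\rho$, where $k\rho^{-p}$ is of order $Q$.

The derivatives will reveal only the last coordinate of $\ox$, which leaves $m=n-1$ coordinates hidden. To learn anything about them, a method must either spend $k^2$ queries averaging the noise or spend $\rho^{-m}$ queries hitting the ball. This gives the first exponent in \eqref{Qtheta}. Moreover, the signal under the noise reveals at first only the binary digits of one hidden coordinate, and about $k$ of them must be read, at $k^2$ queries each. Balancing $k^3$ against $\rho^{-(m-1)}$ gives the second exponent.

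\subsection{The Hard Functions}

For $v\in[0,1[$ and $i\in\mathbb Z$, let $v_{[i]}:=2^{-i}\lfloor2^iv\rfloor$, so that $v_{[i]}=0$ for $i\leq0$. Fix an even $C^\infty$ function $\phi$ with $\phi=0$ on $[0,1]$, $\phi'>0$ on $]1,8[$ and $\phi=1$ on $[8,+\infty[$. For an integer $J\geq0$, define
$$\Lambda_v^J(t):=\sum_{i=-\infty}^{J}\phi\big(2^i(t-v_{[i]})\big),\qquad I_i(v):=\{t:|t-v_{[i]}|\leq8\cdot2^{-i}\}.$$
The function $\Lambda^J_v$ imitates $J+\log_2|t-v|$, but near a given point it depends only on a few digits of $v$ beyond those needed to approximate $t$.

\begin{lemma}\label{lem:log}{\bf(A logarithm built from digits)}
There is an absolute constant $A_0\geq1$ such that, for all integers $0\leq j\leq J$:
\begin{itemize}
\item[$(a)$] $\Lambda_v^J$ is $C^\infty$, depends on $v$ only through $v_{[J]}$, and $0\leq\Lambda_v^J(t)\leq J+1+|t|$;
\item[$(b)$] if $|t-v|\geq3\cdot2^{-J}$, then $1/A_0\leq(t-v)(\Lambda_v^J)'(t)\leq A_0$;
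\item[$(c)$] $0\leq\Lambda_v^j(t)+J-j-\Lambda_v^J(t)\leq\#\{i>j:t\in I_i(v)\}$;
\item[$(d)$] $I_{j+1}(v)\subseteq I_j(v)$, and $|t-v|>7\cdot2^{-j}$ for $t\notin I_j(v)$. If $v$ is uniform on $[0,1[$, then for all $t\in\R$ and $i\geq0$,
$$\PP\big(t\in I_{j+i}(v)\mid v_{[j]}\big)\leq18\cdot2^{-i}\,\mathbf 1_{I_j(v)}(t).$$
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$: A term with $i<0$ vanishes unless $2^{-i}<|t|$. So the sum is locally finite and has at most $J+1+|t|$ nonzero terms.

$(b)$: Put $s_i:=2^i(t-v)$ and $s_i':=2^i(t-v_{[i]})$. Then $|s_i-s_i'|<1$ and $(t-v)(\Lambda_v^J)'(t)=\sum_{i\leq J}s_i\phi'(s_i')$. In a nonzero term we have $1<|s_i'|<8$, so $s_i$ has the sign of $s_i'$ and $|s_i|<9$. Thus all terms are nonnegative, and their sum is at most $18\max|\phi'|$. Since $|s_J|\geq3$, some $i\leq J$ has $3\leq|s_i|<6$, and its term is at least $3\min_{[2,7]}\phi'$.

$(c)$: The $i$th term lies in $[0,1]$ and equals $1$ outside $I_i(v)$.

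$(d)$: The first two claims follow from $0\leq v_{[j+1]}-v_{[j]}\leq v-v_{[j]}<2^{-j}$. Given $v_{[j]}$, the point $v$ is uniform on an interval of length $2^{-j}$, and $t\in I_{j+i}(v)$ forces $|t-v|\leq9\cdot2^{-j-i}$.
\end{proof}

Set $A_1:=2nA_0$ and $A_2:=2nA_0^3$. Fix an even $C^\infty$ function $\chi$, nondecreasing on $[0,+\infty[$, with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,+\infty[$. In the rest of this section, $m:=n-1$ for methods of infinite order and $m:=n$ for methods of zeroth order.

\begin{example}\label{ex:hard}{\bf(A noisy staircase)}
Take integers $k,J\geq1$, a radius $\rho>0$ and a point $\ox\in[0,1[^n$. Put $M:=24k$, $v:=\ox_m$ and $r:=\|x-\ox\|$. Let $\xi$ be a $C^\infty$ function from the unit sphere to $[0,k]$, and let $\sigma:\R\to\R$ be $C^\infty$ and nondecreasing, with $s\leq\sigma(s)\leq s+2$. For $x\neq\ox$, set
$$Y(x):=A_2\Lambda_v^M(x_m)+\xi\Big(\frac{x-\ox}{r}\Big).$$
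If $m=n-1$, put $w:=\ox_n$, $W(x):=A_1\Lambda_w^J(x_n)$ and
\begin{align*}
H(x)&:=2\|x\|^2+2n+W(x)+\sigma\big(Y(x)-W(x)\big),\\
\psi(x)&:=\chi(r/\rho)\,\chi\big(2^M(x_m-v)/6\big)\,\chi\big(2^J(x_n-w)/6\big).
\end{align*}
If $m=n$, put $H(x):=2\|x\|^2+2n+Y(x)$ and omit the last factor of $\psi$. In both cases, define $h(\ox):=0$ and
$$h(x):=r^2+\psi(x)\big(H(x)-r^2\big).$$
\end{example}

\begin{proposition}\label{prop:member}
The function $h$ of Example \ref{ex:hard} is $C^\infty$ and strongly star quasiconvex with modulus $4$ and minimizer $\ox$. Moreover,
\begin{equation}\label{growth}
h(x)\leq C\big(k\rho^{-p}r^p+r^2\big),\quad\forall\,x\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
We have $h=r^2$ for $r\leq\rho/2$, so $h$ is smooth. Since $r^2\leq2\|x\|^2+2n$, Lemma \ref{lem:log}$(a)$ gives
$$r^2\leq 2\|x\|^2+2n+Y\leq H\leq2\|x\|^2+2n+Y+2\leq C(k+r^2).$$
Thus $r^2\leq h\leq H$, which shows that $\ox$ is the minimizer and proves \eqref{growth}.

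Write $\mathcal Df(x):=\langle\nabla f(x),x-\ox\rangle$. Then $\mathcal D(2\|x\|^2)=2\|x\|^2+2r^2-2\|\ox\|^2\geq2r^2-2n$, and $\mathcal D$ annihilates the term containing $\xi$. Where $\psi>0$, Lemma \ref{lem:log}$(b)$ gives $\mathcal DY\geq A_2/A_0=A_1A_0\geq2n$ and, if $m=n-1$, also $2n\leq\mathcal DW\leq A_1A_0\leq\mathcal DY$. As $\sigma'\geq0$, we get $\mathcal DH\geq2r^2$ there. Each factor of $\psi$ is nondecreasing along rays from $\ox$, so $\mathcal D\psi\geq0$. Therefore
$$\mathcal Dh=2(1-\psi)r^2+\psi\,\mathcal DH+(H-r^2)\,\mathcal D\psi\geq2r^2,$$
which is \eqref{rsi} with $\gamma=4$.
\end{proof}

\subsection{A Noisy Search Problem}

Let $f(s):=\frac2k\sin^2(\pi s/k)\mathbf 1_{[0,k]}(s)$. The square root of this density is Lipschitz, and its derivative has $L^2$ norm $\pi/k$. Hence, for all $\Delta\in\R$,
\begin{equation}\label{shift}
1-\int\sqrt{f(s)f(s-\Delta)}\,ds=\frac12\int\Big(\sqrt{f(s)}-\sqrt{f(s-\Delta)}\Big)^2ds\leq\frac{5\Delta^2}{k^2}.
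\end{equation}
Consider the following game. The number $v$ is uniform on $[0,1[$. A player with an independent seed adaptively chooses $t_1,\dots,t_N\in\R$ and observes
$$Y_l=A_2\Lambda_v^M(t_l)+\xi_l,$$
where the $\xi_l$ have density $f$ and are independent of each other, of $v$ and of the seed. Let $\PP$ be the law of the game. For $0\leq j\leq M$, let $\PP_j$ be its law when $\Lambda_v^M$ is replaced by $\Lambda_v^j+M-j$. Under $\PP_0$, the seed and the observations are independent of $v$.

\begin{lemma}\label{lem:game}{\bf(Each block of digits costs $k^2$ queries)}
There is $c_1\in\,]0,1]$, depending only on $n$, such that the following holds whenever $T:=\lfloor c_1k^2\rfloor\geq1$.
\begin{itemize}
\item[$(a)$] If $N\leq T$, then $\PP(F)\leq\PP_0(F)+0.01$ for every event $F$ determined by $v$, the seed and the observations.
\item[$(b)$] If $N\leq kT/2$, then $\PP\big(t_l\in I_M(v)\text{ for some }l\big)\leq0.06$.
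\end{itemize}
\end{lemma}

\begin{proof}
Let $N_j$ be the index of the $T$th query that falls in $I_j(v)$, with $N_j:=N$ if there is no such query. Let
$$Z_{j,i}:=\#\{l\leq N_j:t_l\in I_{j+i}(v)\}\leq T.$$
Under $\PP_j$, condition on $v_{[j]}$, the seed and all observations. This fixes the queries and $N_j$, and leaves $v$ uniform on its dyadic interval. Lemma \ref{lem:log}$(d)$ then gives
\begin{equation}\label{count}
\E_jZ_{j,i}\leq18\cdot2^{-i}\,T.
\end{equation}
By Lemma \ref{lem:log}$(c)$, the conditional laws of $Y_l$ under $\PP$ and $\PP_j$, given $v$, the seed and the past, differ by a shift of at most $A_2\Delta_l$, where $\Delta_l:=\#\{i\geq1:t_l\in I_{j+i}(v)\}$. Since the intervals are nested,
$$\E_j\sum_{l\leq N_j}\Delta_l^2=\sum_{i\geq1}(2i-1)\,\E_jZ_{j,i}\leq54T.$$
Apply Lemma \ref{lem:hell} and \eqref{shift}, with $\zeta$ consisting of $v$ and the seed, letting both laws use the same conditional densities after time $N_j$. We may take $\delta=270A_2^2c_1$. If $c_1$ is small enough, then
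\begin{equation}\label{change}
\PP(F)\leq\PP_j(F)+0.01
\end{equation}
for every event $F$ determined by $v$, the seed and the observations up to time $N_j$. If $N\leq T$, then $N_0=N$, and $(a)$ follows.

For $(b)$, sum \eqref{change} over the events $\{Z_{j,12}\geq s\}$, $s=1,\dots,T$, and use \eqref{count}. This gives $\E Z_{j,12}\leq0.02\,T$. Suppose that at least $T$ queries fall in $I_{12k}(v)$. Then, for each of the $k$ indices $j=0,12,\dots,12(k-1)$, at least $T-Z_{j,12}$ queries fall in $I_j(v)\setminus I_{j+12}(v)$. These sets are disjoint, so the sum of the $Z_{j,12}$ is at least $kT-N\geq kT/2$. By Markov's inequality, this has probability at most $0.04$.

Otherwise $N_{12k}=N$, and a query in $I_M(v)$ forces $Z_{12k,12k}\geq1$. By \eqref{count} and \eqref{change}, this has probability at most $18\cdot2^{-12k}k^2+0.01\leq0.02$.
\end{proof}

\subsection{From Noisy Values to Exact Derivatives}

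\begin{proposition}\label{prop:hide}{\bf(The minimizer stays hidden)}
Let $T=\lfloor c_1k^2\rfloor\geq1$, and suppose that one of the following holds:
\begin{itemize}
\item[$(i)$] $1\leq N\leq T$ and $N(2\rho)^m\leq0.01$;
\item[$(ii)$] $m\geq2$, $1\leq N\leq kT/2$ and $N(2\rho)^{m-1}\leq0.01$.
\end{itemize}
Consider a method with $N$ queries, of infinite order if $m=n-1$ and of zeroth order if $m=n$. Then there is a function $h$ as in Example \ref{ex:hard}, with these $k$ and $\rho$, for which $\PP(\|\widehat x-\ox\|\leq0.01)\leq0.12$.
\end{proposition}

\begin{proof}
We may assume that the queries are pairwise distinct for every sequence of answers, since the method can store its answers and replace a repeated query by an unused point. Choose an integer $s\geq1$ with $18N2^{-s}\leq0.01$, and set $J:=sN$. When $m=n$, all references below to $w$, $W_l$ and $\sigma$ are to be omitted.

\smallskip
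\emph{Step 1: An ideal experiment.} Draw $\ox$ uniformly from $[0,1[^n$, and let $u$ denote its first $m-1$ coordinates. Independently, draw $\xi_1,\dots,\xi_N$ i.i.d.\ with density $f$. At the $l$th query, put
$$Y_l:=A_2\Lambda_v^M(x^l_m)+\xi_l,\qquad W_l(x):=A_1\big(\Lambda_w^{sl}(x_n)+J-sl\big).$$
If $m=n$, answer $2\|x^l\|^2+2n+Y_l$. If $m=n-1$, answer with the value and all derivatives at $x^l$ of
\begin{equation}\label{ideal}
x\mapsto2\|x\|^2+2n+W_l(x)+\big\lceil Y_l-W_l(x^l)\big\rceil.
\end{equation}
The queries and the output are functions of the seed, the $\xi_l$, $v_{[M]}$ and $w_{[J]}$. In particular, they are independent of $u$. Also, $x^l$ depends on $w$ only through $w_{[s(l-1)]}$. So, by Lemma \ref{lem:log}$(d)$, the event
$$F_1:=\{x^l_n\in I_{sl}(w)\text{ for some }l\}$$
has probability at most $18N2^{-s}\leq0.01$.

Let $F_2$ be the event that $\|\widehat x-\ox\|\leq0.01$, or that some query satisfies $\|x^l-\ox\|\leq\rho$ or $x_m^l\in I_M(v)$. If we regard $u$ and $w$ as part of the seed, then $t_l:=x_m^l$ is a strategy in the game of Lemma \ref{lem:game}. In case $(i)$, the point $(u,v)\in[0,1[^m$ is independent of the queries and the output under $\PP_0$. Hence
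$$\PP(F_2)\leq\PP_0(F_2)+0.01\leq0.02+N(2\rho)^m+18N2^{-M}+0.01\leq0.05.$$
In case $(ii)$, the independence of $u$ and Lemma \ref{lem:game}$(b)$ give
$$\PP(F_2)\leq0.02+N(2\rho)^{m-1}+0.06\leq0.09.$$

\emph{Step 2: Choice of $\sigma$ and $\xi$.} Given the seed, the $\xi_l$, $v_{[M]}$ and $w_{[J]}$, the queries are fixed and $\ox$ is uniform on an $n$-dimensional box. Since $n\geq2$, lines are null sets. Thus the directions $e_l:=(x^l-\ox)/\|x^l-\ox\|$ are almost surely well defined and pairwise distinct, and their laws are absolutely continuous on the sphere. Also, $Y_l-W_l(x^l)\notin\mathbb Z$ almost surely. Choose $\delta\in\,]0,\frac12[$ so small that, outside an event $F_3$ of probability at most $0.01$,
$$\|e_l-e_{l'}\|>\delta\ \text{ for } l\neq l',\qquad {\rm dist}\big(Y_l-W_l(x^l),\mathbb Z\big)>\delta\ \text{ for all } l.$$
Let $\sigma$ be smooth and nondecreasing, with $\sigma=i+1$ on $[i,i+1-\delta]$ for every $i\in\mathbb Z$.

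Cover the sphere, up to a null set, by finitely many disjoint open sets $U_i$ of diameter less than $\delta$. Choose compact sets $V_i\subset U_i$ such that, outside an event $F_4$ of probability at most $0.01$, every $e_l$ lies in $\bigcup_iV_i$. Let $\chi_i$ be smooth, with values in $[0,1]$, supported in $U_i$ and equal to $1$ on $V_i$. Put $\xi:=\sum_i\zeta_i\chi_i$, where the $\zeta_i$ are i.i.d.\ with density $f$ and independent of $\ox$ and the seed. This defines a random function $h$ as in Example \ref{ex:hard}.

\smallskip
\emph{Step 3: Coupling.} In the ideal experiment, take $\xi_l:=\zeta_i$ if $e_l$ is the first direction to fall in $V_i$, and draw $\xi_l$ afresh otherwise. Given $\ox$, the seed and the past, $\xi_l$ still has density $f$, so the law of the experiment is unchanged.

Suppose that none of $F_1,\dots,F_4$ occurs. Then $Y(x^l)=Y_l$ for all $l$. By Lemma \ref{lem:log}$(c)$ and $(d)$, we have $\psi=1$ and $W=W_l$ near $x^l$. By continuity, $\sigma(Y-W)$ is constant near $x^l$ and equals $\lceil Y_l-W_l(x^l)\rceil$. Hence $h$ coincides with \eqref{ideal} near $x^l$; for $m=n$, we simply get $h(x^l)=2\|x^l\|^2+2n+Y_l$. By induction on $l$, the run on $h$ is the ideal run, and so $\|\widehat x-\ox\|>0.01$. The success probability, averaged over $h$, is thus at most $0.12$, and some realization of $h$ has the stated property.
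\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:lower}{\bf(Lower bound)}
Let $n\geq2$ and $p\in\,]0,2]$. There are $c,C>0$ such that, if $L\geq C\gamma R^{2-p}$ and $0<\eps\leq cR$, then every method that solves the class of $C^\infty$ functions in $\mathcal S(\gamma,L,R)$ makes
\begin{itemize}
\item[$(a)$] at least $c\,Q^{\theta(n-1)}$ queries, if it is of infinite order;
\item[$(b)$] at least $c\,Q^{\theta(n)}$ queries, if it is of zeroth order.
\end{itemize}
\end{theorem}

\begin{proof}
For $h$ as in Example \ref{ex:hard}, let $\widetilde h(x):=\frac\gamma4(100\eps)^2h(x/(100\eps))$. This function has modulus $\gamma$, and its minimizer has norm at most $100\sqrt n\,\eps\leq R$. By \eqref{growth}, its values at distance $r\leq R$ from the minimizer are at most
$$C'\gamma\big(k\rho^{-p}\eps^{2-p}+R^{2-p}\big)r^p,$$
where $C'$ depends only on $n$ and $p$. If $C\geq2C'$, then $\widetilde h\in\mathcal S(\gamma,L,R)$ whenever
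\begin{equation}\label{budget}
k\rho^{-p}\leq Q/(2C').
\end{equation}
Accuracy $\eps$ for $\widetilde h$ is accuracy $0.01$ for $h$. So no method with $N$ queries solves the class if $k,\rho,N$ satisfy \eqref{budget} and the hypotheses of Proposition \ref{prop:hide}.

In case $(i)$, take $N=T$ and $2\rho=(100N)^{-1/m}$. Then $k\rho^{-p}=O(k^{1+2p/m})$, so \eqref{budget} holds for some $k$ of order $Q^{m/(m+2p)}$, and $N$ is of order $Q^{2m/(m+2p)}$.

If $m\geq2$, we may also use case $(ii)$, with $N=\lfloor kT/2\rfloor$ and $2\rho=(100N)^{-1/(m-1)}$. Then $k\rho^{-p}=O(k^{1+3p/(m-1)})$, so we may take $k$ of order $Q^{(m-1)/(m-1+3p)}$, and $N$ is of order $Q^{3(m-1)/(m-1+3p)}$.

Since $Q\geq C$, a large $C$ ensures $T,N\geq1$ in both cases. For $m=1$, the second exponent in \eqref{Qtheta} is zero. The result follows.
\end{proof}

\section{A Matching Method}\label{sec:04}

The method first uses gradients, if they are available, to eliminate one coordinate. It then finds, by a grid search, a small ball on much of which $h$ is low. Finally, it moves a probability density from this ball toward the minimizer, and every failed move produces a cut. We begin with this last part.

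\subsection{Localization by Random Homotheties}

Let $1\leq m\leq n$, $k\geq2$, $\rho\in\,]0,\frac14]$ and
\begin{equation}\label{eta}
\eta:=\frac{c_2}{k\log^2(k/\rho)},
\end{equation}
where $c_2>0$ is a small constant. Fix a $C^\infty$ probability density $\nu_*$ supported in $\B\subset\R^m$, and let $\nu^z(y):=\rho^{-m}\nu_*((y-z)/\rho)$.

We are given a Borel function $g:\R^m\to[0,1]$ through \emph{samples}. A sample at $y$ is a fresh random variable in $[0,1]$ with mean $g(y)$. We assume:
\begin{itemize}
\item[$(A1)$] There is an unknown $\oy\in\B$ such that, for all $y\in\R^m$ and $t\in[\frac12,1]$,
$$g(\oy+t(y-\oy))\geq g(y)+(1-t)\Big(\frac tk\|y-\oy\|^2g(y)-\eta\Big).$$
\item[$(A2)$] We know a point $z\in2\B$ with $\int g\,\nu^z\geq\frac16$.
\end{itemize}

For a smooth, compactly supported density $\nu$ and $a,b\in\R^m$, define
$$G(\nu):=\int g\nu,\qquad D_b\nu:={\rm div}\big((y-b)\nu\big),\qquad \nu_{a,s}(y):=e^{ms}\nu\big(a+e^s(y-a)\big).$$
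If $X$ has density $\nu$, then $a+e^{-s}(X-a)$ has density $\nu_{a,s}$, and $\partial_s\nu_{a,s}=D_a\nu_{a,s}$. Since $D_b\nu$ is affine in $b$, the function
$$q_\nu(b):=\int g\,D_b\nu-\frac1k\int\|y-b\|^2g(y)\nu(y)\,dy$$
is a concave quadratic. Integrate $(A1)$ against $\nu$ with $t=e^{-s}$, divide by $s$, and let $s\downarrow0$. This gives the inequality behind all our cuts:
\begin{equation}\label{valid}
q_\nu(\oy)\geq-\eta\quad\text{for every such }\nu.
\end{equation}

The algorithm maintains a convex body $K$, a density $\nu$ and a step size $\tau\leq\frac14$. With $z_K$ and $\mathcal E$ as in \eqref{john}, let $d$ be a longest vector of $\frac14\mathcal E$. A \emph{probe} is a random triple $(a,s,b)$, where $a$ is uniform on $z_K+\frac12\mathcal E$, $s$ is uniform on $[0,2\tau]$, and $b=a\pm d$ with a uniform sign; the three choices are independent. Its \emph{score} is $Z:=\tau q_{\nu_{a,s}}(b)$. Below, $\lambda\in\mathbb N$ is a confidence parameter, $\omega\in[0,\frac14]$ is a target width, and the estimates and the constant $C_0$ are those of Lemma \ref{lem:est}.

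\begin{algorithm}[H]
\caption{Cut or Move}\label{alg}
\begin{description}
\item[Step 0.] Set $K=2\B$, $\nu=\nu^z$ and $\tau=\rho$.
\item[Step 1.] If $K$ has diameter at most $\frac14$ or width at most $\omega$, then STOP and return $K$.
\item[Step 2.] For $i=0,\dots,\lceil\log_2(C_0/\eta)\rceil$, draw $2^i\lambda$ probes and estimate their scores within $2^i\eta$. If an estimate is at most $-6\cdot2^i\eta$, go to Step 3 with that probe. If this never happens, go to Step 4.
\item[Step 3 (cut).] Compute a concave quadratic $\widehat q$ within $\eta$ of $\tau q_{\nu_{a,s}}$ on $K$. Replace $K$ by $\{y\in K:\widehat q(y)\geq-3\eta\}$ and go to Step 1.
\item[Step 4 (move).] Replace $\nu$ by the mixture $\nu^+:=\E\,\nu_{a,S}$, where $a$ and $S$ are independent and uniform on $z_K+\frac12\mathcal E$ and $[\tau,2\tau]$. Replace $\tau$ by $\min\{2\tau,\frac14\}$ and go to Step 1.
\end{description}
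\end{algorithm}

All the densities involved are smooth and supported in $3\B$.

\begin{lemma}\label{lem:est}{\bf(Cost of an estimate)}
There is a constant $C_0\geq1$ such that, in every round and for every probe, $|\tau q_{\nu_{a,s}}|\leq C_0$ on $K$. For $0<\eta'\leq2C_0$, with $O(\lambda/\eta'^2)$ samples one obtains a concave quadratic that is within $\eta'$ of $\tau q_{\nu_{a,s}}$ on $K$ with probability at least $1-e^{-\lambda}$.
\end{lemma}

\begin{proof}
We first show that, in every round,
\begin{equation}\label{inv}
\|D_b\nu\|_1\leq C/\tau,\quad\forall\,b\in K.
\end{equation}
This holds initially because $\|\nabla\nu^z\|_1\leq C/\rho$, and cuts preserve it. After a move, $\nu^+$ is the density of $X^+:=a+e^{-S}(X-a)$, where $X$ has density $\nu$ and is independent of $(a,S)$. For every smooth $\varphi$ with $|\varphi|\leq1$,
$$\int\varphi\,D_b\nu^+=\E\langle\nabla\varphi(X^+),b-X^+\rangle=\E\,\partial_S[\varphi(X^+)]+\E\frac{\langle\nabla_a[\varphi(X^+)],b-a\rangle}{1-e^{-S}}.$$
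Integration in $S$ bounds the first term by $2/\tau$. For the second, use affine coordinates in which $a$ is uniform on $\B$. In them $\|b\|\leq2m$, and the divergence theorem bounds the absolute value of the mean over $a$ of the numerator by $m(2m+1)+m$. Also, $1-e^{-S}\geq\tau/2$. Since $\tau$ at most doubles, \eqref{inv} holds after the move, with a constant that does not depend on the previous density.

Now let $a,b\in K$ and $0\leq s\leq\frac12$. A change of variables and the affine dependence on $b$ give
$$\|D_b\nu_{a,s}\|_1=\|D_{a+e^s(b-a)}\nu\|_1\leq e^s\|D_b\nu\|_1+(e^s-1)\|D_a\nu\|_1\leq C/\tau.$$
The bound $C_0$ follows. To estimate $\tau\int gD_b\nu_{a,s}$, draw $y$ with density proportional to $|D_b\nu_{a,s}|$ and multiply a sample at $y$ by $\tau\|D_b\nu_{a,s}\|_1\,{\rm sign}\,D_b\nu_{a,s}(y)$. This estimator is unbiased and bounded by a constant. Use it at $z_K$ and at the endpoints of $m$ orthogonal semi-axes of $z_K+\mathcal E$, and extend affinely. By \eqref{john}, the error on $K$ is at most a constant times the error at these points. For the second integral in $q_{\nu_{a,s}}$, draw $y$ from $\nu_{a,s}$ and multiply a sample at $y$ by $\|y-b\|^2$. This is a convex quadratic in $b$ with bounded coefficients. Averaging and Hoeffding's inequality complete the proof.
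\end{proof}

In the next statement, $\tO$ hides a fixed power of $\log(k/(\rho\delta))$ in $(a)$ and of $\log(k/(\rho\omega\delta))$ in $(b)$. We take $\lambda$ to be a large constant times that logarithm, rounded up.

\begin{proposition}\label{prop:loc}{\bf(Localization)}
Assume $(A1)$ and $(A2)$, and let $\delta\in\,]0,\frac12[$. With probability at least $1-\delta$, Algorithm \ref{alg} returns a set containing $\oy$ after
\begin{itemize}
\item[$(a)$] $\tO(k^3)$ samples, if $\omega=0$; the set then has diameter at most $\frac14$;
\item[$(b)$] $\tO(k^2)$ samples, if $\omega>0$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:est}, a round uses $O(\lambda^2\sum_i2^i(2^i\eta)^{-2})=\tO(k^2)$ samples. Call a round \emph{good} if all its estimates are accurate and, for every $i$ with $\PP(Z\leq-7\cdot2^i\eta)>2^{-i}$, one of the $2^i\lambda$ probes at level $i$ has score at most $-7\cdot2^i\eta$. Given the past, a round fails to be good with probability $O(\lambda\eta^{-1}e^{-\lambda})$. We show that, as long as the rounds are good, $K$ contains a ball around $\oy$, and the number of rounds is $\tO(k)$ in case $(a)$ and $\tO(1)$ in case $(b)$. A union bound then gives the result.

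\smallskip
\emph{Moves.} If a good round reaches Step 4, then $\PP(Z\leq-7\cdot2^i\eta)\leq2^{-i}$ at every level $i$. Since $|Z|\leq C_0$,
\begin{equation}\label{neg}
4\,\E Z^-\leq4\Big(7\eta+\sum_i14\cdot2^i\eta\cdot2^{-i}\Big)\leq\frac{c_3}{k\log(k/\rho)},
\end{equation}
where $c_3\to0$ as $c_2\to0$, by \eqref{eta}. Put $\beta:=\|d\|^2/k$. As $K\subseteq2\B$ has diameter greater than $\frac14$, we have $\frac1{32m}\leq\|d\|\leq\frac12$. Let $G_a(s):=G(\nu_{a,s})$, so that $G_a'(s)=\int gD_a\nu_{a,s}$. The parallelogram identity gives
$$G_a'(s)-\beta G_a(s)\geq\frac12\sum_\pm q_{\nu_{a,s}}(a\pm d)\geq-V_a(s),\qquad V_a(s):=\frac12\sum_\pm q_{\nu_{a,s}}(a\pm d)^-.$$
Hence $(e^{-\beta s}G_a)'\geq-V_a$, and $G_a(S)\geq(1+\beta\tau)G(\nu)-2\int_0^{2\tau}V_a$ for $S\in[\tau,2\tau]$. The mean of $\int_0^{2\tau}V_a$ over $a$ is $2\E Z^-$. Therefore
$$G(\nu^+)\geq(1+\beta\tau)G(\nu)-4\,\E Z^-.$$
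At most $\log_2(1/\rho)$ moves have $\tau<\frac14$. If $c_2$ is small, then by \eqref{neg} they decrease $G$ by at most $\frac1{24}$ in total, so $(A2)$ leaves $G\geq\frac18$. Again for small $c_2$, it follows by induction that
\begin{equation}\label{gain}
G(\nu^+)\geq G(\nu)+c/k\quad\text{for every move with }\tau=\tfrac14.
\end{equation}
Since $G\leq1$, there are $O(k+\log(1/\rho))$ moves.

\smallskip
\emph{Cuts.} The probe used in Step 3 has score at most $-5\eta$. So $\widehat q(b)\leq-4\eta$, and $b$ is removed. The new set is convex, and therefore misses half of the ellipsoid $b+\frac14\mathcal E\subseteq z_K+\mathcal E$. Thus a cut removes at least a fraction $\frac12(4m)^{-m}$ of the volume of $K$.

On the other hand, a cut keeps every $y\in K$ with $\tau q_{\nu_{a,s}}(y)\geq-2\eta$. Each move multiplies $\|\nabla\nu\|_1$ by at most $e^{1/2}<2$. So, after $j$ moves, $q_{\nu_{a,s}}$ is $C2^j/\rho$-Lipschitz on $2\B$. By \eqref{valid}, as long as at most $j$ moves have been made,
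$$K\supseteq\oy+c\,\eta\rho\,2^{-j}\B.$$
Comparing volumes, the number of cuts up to that time is $O(j+\log(1/(\eta\rho)))$. This proves $(a)$.

\smallskip
\emph{The case $\omega>0$.} While the algorithm runs, all semi-axes of $\mathcal E$ are at least $\omega/(2m)$. Hence there are $O(\log(1/\omega))$ cuts. Consider $j+1\geq2$ consecutive moves with $\tau=\frac14$ and no cut between them. They apply i.i.d.\ random homotheties $T_i(y)=a_i+e^{-S_i}(y-a_i)$ to an independent random point $X\in3\B$. The values of $G$ after $j$ and $j+1$ of these moves are therefore
$$\E\,g(T_1T_2\cdots T_jX)\quad\text{and}\quad\E\,g(T_1T_2\cdots T_jT_{j+1}X).$$
Given $S_1$, the point $T_1y$ is uniform on the translate by $e^{-S_1}y$ of a fixed ellipsoid with semi-axes at least $c\omega$. As $0\leq g\leq1$, the map $y\mapsto\E g(T_1y)$ is $C/\omega$-Lipschitz. The map $T_2\cdots T_j$ multiplies distances by at most $e^{-(j-1)/4}$, and $\|X-T_{j+1}X\|\leq6$. So the two values differ by at most $Ce^{-j/4}/\omega$. By \eqref{gain}, $j=O(\log(k/\omega))$. The number of rounds is thus $O(\log(1/\rho)+\log^2(k/\omega))$, which proves $(b)$.
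\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}{\bf(Upper bound)}
Let $n\geq2$, $p\in\,]0,2]$, $Q\geq2$ and $0<\eps\leq R/2$. Then:
\begin{itemize}
\item[$(a)$] a first-order method with at most $CQ^{\theta(n-1)}\log^C(QR/\eps)$ queries solves the class of differentiable functions in $\mathcal S(\gamma,L,R)$;
\item[$(b)$] a zeroth-order method with at most $CQ^{\theta(n)}\log^C(QR/\eps)$ queries solves $\mathcal S(\gamma,L,R)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m:=n-1$ in case $(a)$ and $m:=n$ in case $(b)$. Suppose we know a point $x^0$ within distance $r\in[\eps,R]$ of $\ox$. Then $x\mapsto\frac{2}{\gamma r^2}h(x^0+rx)$ belongs to $\mathcal S(2,\kappa,1)$ for every $\kappa\geq2Q$. We take $\kappa$ to be a large constant times $Q$.

It is thus enough to find, for $h\in\mathcal S(2,\kappa,1)$ and with probability at least $1-4\delta$, a point within distance $\frac12$ of $\ox$ using $\tO(\kappa^{\theta(m)})$ queries, where $\tO$ hides a fixed power of $\log(\kappa/\delta)$. Indeed, we can repeat this $\lceil\log_2(R/\eps)\rceil$ times with $\delta:=1/(12\lceil\log_2(R/\eps)\rceil)$. A run that exceeds its budget, or in which a step is undefined, is stopped with an arbitrary output.

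\smallskip
\emph{Step 1: Eliminating one coordinate.} In case $(a)$, let $\alpha:=\exp(-\kappa^{\theta(m)})$. After $O(\kappa^{\theta(m)})$ steps of the center of gravity method from $\B$, either $\ox$ has been found or it is confined to a set of width at most $\alpha$. After a rotation and a translation along the last axis, we may write
$$\ox=(\oy,\ow)\in\R^m\times\R,\qquad\|\oy\|\leq1,\qquad0\leq\ow\leq\alpha.$$
No further gradients are used. In case $(b)$, put $\oy:=\ox$ and omit the last coordinate from all formulas below.

\smallskip
\emph{Step 2: Constructing $g$.} Let $\rho$ be one of
$$\rho_1:=\kappa^{-2/(m+2p)},\qquad\rho_2:=\kappa^{-3/(m-1+3p)}.$$
Let $k:=9\kappa\rho^p$, and let $\eta$ be given by \eqref{eta}. Then $9\leq k\leq9\kappa^{\theta(m)/2}$. Since $\kappa$ is large, we have $\rho\leq\frac14$ and, in case $(a)$, $\Gamma:=\log(\rho/\alpha)\geq2/\eta$. Let $U$ be a random variable with density $1/(\Gamma u)$ on $[\alpha,\rho]$.

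Suppose we know a finite set $\mathcal N\subset2\B$ with a point within distance $\rho$ of $\oy$. For each $z\in\mathcal N$, evaluate $h$ at $\lceil\log_2(|\mathcal N|/\delta)\rceil$ independent copies of $(X,U)$, where $X$ has density $\nu^z$ and is independent of $U$. Let $\ell_z$ be the largest value found. Choose $z$ with the smallest $\ell_z$, and call this value $\ell$. For the point of $\mathcal N$ nearest to $\oy$, all evaluations are within distance $3\rho\leq1$ of $\ox$. Hence $\ell\leq h(\ox)+k$, and
$$\Phi(x):=\exp\Big(-1-\frac{h(x)-\ell}{k}\Big)\in\,]0,1],\quad\forall\,x\in\R^n.$$
Define $g(y):=\E\,\Phi(y,U)$. One evaluation of $h$ gives one sample of $g$.

For a random variable with distribution function $F$, the probability that $j$ independent copies all lie in $\{F<\frac12\}$ is at most $2^{-j}$. By a union bound over $\mathcal N$, with probability at least $1-\delta$ the chosen $z$ and $\ell$ satisfy $\PP(h(X,U)\leq\ell)\geq\frac12$ for a fresh pair $(X,U)$. Then $\int g\nu^z\geq\frac1{2e}>\frac16$, which is $(A2)$.

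To check $(A1)$, let $t\in[\frac12,1]$. By \eqref{ssq} with $\gamma=2$,
\begin{equation}\label{Phi}
\Phi(\ox+t(x-\ox))\geq\Big(1+\frac{t(1-t)}k\|x-\ox\|^2\Big)\Phi(x).
\end{equation}
This settles case $(b)$. In case $(a)$, let $U':=\ow+t(U-\ow)$. Its density is $1/(\Gamma(u-(1-t)\ow))\geq1/(\Gamma u)$ on an interval containing $[\alpha,t\rho]$. So the total variation distance between $U$ and $U'$ is at most
$$\PP(U>t\rho)=\log(1/t)/\Gamma\leq2(1-t)/\Gamma\leq(1-t)\eta.$$
Taking $x=(y,U)$ in \eqref{Phi} and averaging over $U$ gives $(A1)$.

\smallskip
\emph{Step 3: Two searches.} First take $\rho=\rho_1$ and a $\rho_1$-net $\mathcal N$ of $\B\subset\R^m$ with $O(\rho_1^{-m})$ points. Carry out Step 2 and run Algorithm \ref{alg} with $\omega=\rho_2$. By Proposition \ref{prop:loc}$(b)$, the cost is
$$\tO(\rho_1^{-m}+k^2)=\tO\big(\kappa^{2m/(m+2p)}\big).$$
The resulting set $K\subseteq2\B$ contains $\oy$. If its diameter exceeds $\frac14$, then its width is at most $\rho_2$, so it has a $\rho_2$-net with $O(\rho_2^{-(m-1)})$ points. In that case, carry out Step 2 with this net and $\rho=\rho_2$, and run Algorithm \ref{alg} anew with $\omega=0$. By Proposition \ref{prop:loc}$(a)$, the cost is
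$$\tO(\rho_2^{-(m-1)}+k^3)=\tO\big(\kappa^{3(m-1)/(m-1+3p)}\big).$$
With probability at least $1-4\delta$, we end with a set of diameter at most $\frac14$ that contains $\oy$. For any point $y$ of this set, $(y,0)$ is within distance $\frac12$ of $\ox$.
\end{proof}

\section{Consequences for Linear Convergence}\label{sec:05}

Theorems \ref{thm:lower} and \ref{thm:upper} together give the following.

\begin{corollary}\label{cor:sharp}{\bf(Sharp exponents)}
Under the assumptions of Theorem \ref{thm:lower}, and up to a factor $C\log^C(QR/\eps)$, the least number of queries needed to solve the class of $C^\infty$ functions in $\mathcal S(\gamma,L,R)$ is $Q^{\theta(n-1)}$ for methods of first or infinite order, and $Q^{\theta(n)}$ for methods of zeroth order.
\end{corollary}

Solving for $\eps$, we obtain the best rate when $p<2$.

\begin{corollary}{\bf(No uniform linear rate)}
Let $n\geq2$ and $0<p<2$, and fix $\gamma,L,R$ with $L\geq C\gamma R^{2-p}$. As $N\to\infty$, the smallest $\eps$ for which a first-order method with $N$ queries solves the class of $C^\infty$ functions in $\mathcal S(\gamma,L,R)$ is
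$$N^{-1/((2-p)\,\theta(n-1))},$$
up to a constant and a power of $\log N$. For $n=2$ and $p=1$, this is $N^{-3/2}$.
\end{corollary}

\begin{remark}
\begin{itemize}
\item[$(i)$] By \cite[Section 5]{KL}, a proximal step with parameter $\beta$ divides the squared distance to $\ox$ by at least $1+\beta\gamma$. With $\beta=1/\gamma$, the PPA therefore solves our hard functions in $O(\log(R/\eps))$ steps. Under the assumptions of Theorem \ref{thm:lower}, any implementation by evaluations that keeps this guarantee must allow $\Omega(Q^{\theta(n-1)}/\log(R/\eps))$ queries per step.
\item[$(ii)$] For $p=2$, the growth bound is, up to a factor $2$, the descent lemma at the single point $\ox$. Replacing the Lipschitz gradient of \cite[Section 4]{KL} by this bound raises the cost in fixed dimension from a logarithm of $L/\gamma$ (Proposition \ref{prop:easy}) to the power $(L/\gamma)^{\theta(n-1)}$.
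\item[$(iii)$] For $n\geq2$, the first-order exponent in $\R^{n+1}$ equals the zeroth-order exponent in $\R^n$. In this sense gradients are worth exactly one dimension, and higher derivatives add nothing.
\item[$(iv)$] These are worst-case statements, and the hard function depends on the method and on $N$. Each hard function has a locally Lipschitz gradient, but the Lipschitz constant is not controlled by $\gamma$, $L$ and $R$. So there is no conflict with the convergence theorems of \cite{KL}.
\end{itemize}
\end{remark}

\section{Conclusions and Future Work}\label{sec:06}

In fixed dimension, a bound on the values allows differentiable quasiconvex functions and star-convex functions to be minimized with polylogarithmically many evaluations. We have shown that strongly star quasiconvex functions do not share this property, already in the plane, and we have determined the exponent of the resulting polynomial cost for every $n\geq2$ and $0<p\leq2$.

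We have not determined the logarithmic factors. The constants in our upper bound also grow rapidly with $n$, and we have counted queries rather than arithmetic operations. It would be interesting to find the joint dependence on $n$ and $Q$, and an efficient implementation of Algorithm \ref{alg}.

\begin{thebibliography}{99}
\bibitem{Aldous} D. Aldous, Minimization algorithms and random walk on the $d$-cube, {\it Ann. Probab.} 11, 403--413 (1983).

\bibitem{BEL} S. Bubeck, R. Eldan, Y.T. Lee, Kernel-based methods for bandit convex optimization, arXiv:1607.03084 (2016).

\bibitem{Gr} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, {\it Pacific J. Math.} 10, 1257--1261 (1960).

\bibitem{GGGM} C. Guille-Escuret, B. Goujaud, M. Girotti, I. Mitliagkas, A study of condition numbers for first-order optimization, arXiv:2012.05782 (2020).

\bibitem{GGIM} C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, arXiv:2203.00342 (2022).

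\bibitem{HSS} O. Hinder, A. Sidford, N.S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, arXiv:1906.11985 (2019).

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in: {\it Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, 187--204 (1948).

\bibitem{KL} P.Q. Khanh, F. Lara, Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity, arXiv:2510.24981 (2025).

\bibitem{LV} J.C.H. Lee, P. Valiant, Optimizing star-convex functions, arXiv:1511.04466 (2015).

\bibitem{Levin} A.Yu. Levin, On an algorithm for the minimization of convex functions, {\it Soviet Math. Dokl.} 6, 286--290 (1965).

\bibitem{NP} Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, {\it Math. Program.} 108, 177--205 (2006).

\bibitem{Newman} D.J. Newman, Location of the maximum on unimodal surfaces, {\it J. ACM} 12, 395--398 (1965).

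\bibitem{P} B.T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, {\it Soviet Math. Dokl.} 7, 72--75 (1966).
\end{thebibliography}

\end{document}
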